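\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,a4wide}
\usepackage[round]{natbib}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\On}{\mathrm{O}(n)}
\newcommand{\so}{\mathfrak{so}(n)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Global Convergence of Symmetric FastICA:\\ Bounded Nonlinearities and Heavy-tailed Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global behaviour of symmetric FastICA, which estimates all independent components at once, with a general bounded nonlinearity. Our framework contains the hyperbolic tangent, the default in standard software, and the Gauss nonlinearity. For both, only local convergence was known. Our results hold in every dimension, for a class of symmetric super-Gaussian sources that allows any combination of Laplace, logistic, hyperbolic secant and Student laws with at least five degrees of freedom. First, we show that the local minima of the contrast over the orthogonal group are exactly the separating matrices, and that every other stationary point is a strict saddle. Next, we show that the population iteration decreases the contrast from every initialization, so it has no cycles and no spurious attractors. Finally, we consider one sample of polynomial size and add a sign rule for steps at which the matrix to be orthogonalized is nearly singular. With high probability, the algorithm then converges from almost every initialization to a single accurate estimate, up to order and signs. With arbitrarily small random perturbations, it gets there from every initialization, in a number of steps that is polynomial in the dimension and poly-logarithmic in the inverse perturbation size.
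\end{abstract}

\section{Introduction}

Independent component analysis (ICA) is a basic problem in unsupervised learning. One observes samples of
\begin{equation}\label{eq:model}
    x = As,
\end{equation}
where $A\in\R^{n\times n}$ is an unknown invertible matrix and $s$ has independent non-Gaussian coordinates, called sources. The goal is to recover $A^{-1}$, up to the order and scale of its rows \citep{comon}.

One of the most widely used methods for \eqref{eq:model} is \emph{FastICA} \citep{ho97,h99}. After whitening the data, its \emph{symmetric}, or parallel, version applies a fixed-point update to every row of an orthogonal matrix and then orthogonalizes the rows jointly. The update depends on a scalar nonlinearity $\psi$. The cubic $\psi(y)=y^3$ gives a polynomial problem, but is sensitive to outliers and heavy tails. \citet{h99} therefore recommends bounded nonlinearities, and the symmetric version with $\psi=\tanh$ is the default in scikit-learn and in the R package \texttt{fastICA}.

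This algorithm is run from a random initialization, but its theory is local. Whether it converges globally, and even whether the contrast that it optimizes is free of spurious local optima, has to our knowledge remained open, already for Laplace sources. We answer these questions for a broad class of super-Gaussian sources. Table \ref{tab} summarizes the comparison with earlier work.

\begin{table}[ht]
\caption{Guarantees for FastICA and its contrast. One-unit results concern a single row on the sphere. Symmetric results concern all rows, on the orthogonal group.}
\label{tab}
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Work & Version & Nonlinearity & Guarantee\\
\midrule
\citet{ho97} & one-unit & cubic & global convergence\\
\citet{h99} & one-unit & general & local convergence\\
\citet{oy06} & symmetric & general & local convergence\\
\citet{zhai} & symmetric ($\ell_4$) & cubic & global optima, local rate\\
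\citet{jin26} & symmetric ($\ell_4$) & cubic & no spurious optima\\
\midrule
This paper & symmetric & bounded & no spurious optima, global convergence\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review} We group earlier results by the type of nonlinearity.

\paragraph{Guarantees for the cubic nonlinearity} The kurtosis has no spurious optima on the sphere \citep{dl95}, and the corresponding one-unit iteration converges globally \citep{ho97}. \citet{brv} explain this by convexity in the squared coordinates, for contrasts that are sums of functions of single coordinates. On the orthogonal group, \citet{zhai} study maximization of the entrywise $\ell_4$ norm by a fixed-point iteration. The result closest to ours is due to \citet{jin26}, who shows that every stationary point of this norm, other than a signed permutation, has a rank-two ascent direction. Work on the one-bit-matching conjecture \citep{lcx,mlx,xu07} starts from a general contrast, but replaces it by a truncated cumulant expansion.

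\paragraph{Guarantees for general nonlinearities} Local convergence is proved by \citet{h99} for one unit and by \citet{oy06} for the symmetric version. The latter examine global behaviour numerically, for two sources. \citet{wei15} relates fixed points of the symmetric version to optima of the contrast, and \citet{rk03} use convexity to prove monotonicity of one-unit fixed-point schemes. For a single row, absence of spurious optima is known under shape conditions on the sources \citep{bgr,pkm}, and for the log-cosh contrast with Bernoulli--Gaussian sources \citep{sqw}. These results do not carry over to the orthogonal group, where a row cannot move without displacing the others. On the negative side, \citet{wei14} finds spurious attractors of one-unit FastICA with the tanh and Gauss nonlinearities for bimodal sources, \citet{gm10} report spurious maxima of the likelihood, and \citet{tko} observe symmetric FastICA stopping at saddle points.

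\paragraph{Contributions} Our contributions are the following.
\begin{enumerate}
    \item We give a dimension-free condition on the individual sources under which the contrast has no spurious local minima on the orthogonal group, with a polynomial bound on the negative curvature at saddles (Theorem \ref{thm:land}). The sources may have different laws and power-law tails. After rescaling the nonlinearity, the condition covers every non-Gaussian scale mixture of Gaussians with finite fourth moment, and some sources with infinite kurtosis.

    \item We show that the unmodified population iteration is a descent method, and that every attractor contains a separating matrix (Theorem \ref{thm:pop}).

    \item We analyze the algorithm on one empirically whitened sample of polynomial size, with a sign rule at nearly singular steps. We prove convergence from almost every initialization, and a polynomial bound on the number of steps from every initialization under small perturbations (Theorem \ref{thm:emp}).
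\end{enumerate}

\paragraph{Technical challenges} For a bounded nonlinearity, the contrast is not a sum of functions of individual matrix entries. We regard the other sources in a row as symmetric noise and work with the averaged nonlinearity. Such averaging goes back to \citet{pt79}, and is used to treat bounded nonlinearities as a black box in stochastic optimization by \citet{jak} and \citet{arm}. Those works need a first-order alignment inequality. We also need a curvature inequality, which we obtain by integrating by parts in the frequency domain (Lemma \ref{lm:key}). We then test the Hessian on a rank-two direction, as \citet{jin26} does for the $\ell_4$ norm, choosing the direction through the averaged nonlinearity. A second difficulty is that FastICA has no step-size and is discontinuous at singular matrices. We show that a nearly singular step can be turned into a fixed decrease of the contrast. The remaining steps are analyzed by adapting the saddle-avoidance arguments of \citet{lee} and \citet{jin17}.

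\paragraph{Paper organization} Section \ref{sec:prelim} collects preliminaries and Section \ref{sec:frame} describes the algorithm. Section \ref{sec:main} states the results and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph{Notation} Throughout, $n\geq2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. The orthogonal group is $\On$, the space of skew-symmetric matrices is $\so$, and $\skw(H)=(H-H^\top)/2$. The rows of $W$ are $w_1,\dots,w_n$, the standard basis is $e_1,\dots,e_n$, and $u_+=\max\{u,0\}$. Positive constants $c,C$ depend only on the quantities in Assumption \ref{as:psi} and may change between lines.

\section{Preliminaries}\label{sec:prelim}

Normalize the sources to have mean zero and variance one. After whitening, the observation is an orthogonal transformation of $s$. FastICA is equivariant under such transformations, so in the analysis we take the whitened observation to be $s$ itself. The solutions then form the set $\cP$ of signed permutation matrices, which we call \emph{separating}. In the same way, a centered and empirically whitened sample of size $N$ is an orthogonal transformation of
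\[
    z^{(p)}=\wh\Sigma^{-1/2}(s^{(p)}-\bar s),\qquad p=1,\dots,N,
\]
where $\bar s$ and $\wh\Sigma$ are the sample mean and covariance of the sources. If $W$ is an iterate in these coordinates, the corresponding estimate of $A^{-1}$, multiplied by $A$, equals $W\wh\Sigma^{-1/2}$.

For a smooth function $L$ and $W\in\On$, put $\grad L(W)=\skw(\nabla L(W)W^\top)$. Let $\Hess L(W)$ be the self-adjoint operator on $\so$ defined by
\[
    \langle\Omega,\Hess L(W)\,\Omega\rangle=\frac{d^2}{d\theta^2}L(e^{\theta\Omega}W)\Big|_{\theta=0}.
\]
A point is \emph{stationary} if the gradient vanishes. It is a \emph{strict saddle} if, in addition, the Hessian has a negative eigenvalue.

If $M=\sum_k\sigma_ku_kv_k^\top$ is a singular value decomposition with $\sigma_1\geq\dots\geq\sigma_n$, the \emph{polar factor} is $V=\pol(M)=\sum_ku_kv_k^\top$. With $\Lambda=(MM^\top)^{1/2}$ we have $M=\Lambda V$, so for every $W\in\On$
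\begin{equation}\label{eq:polar}
    \langle M,V-W\rangle=\tfrac12\langle V-W,\Lambda(V-W)\rangle\geq\tfrac{\sigma_n}{2}\|V-W\|^2.
\end{equation}
On invertible matrices, $\pol$ is analytic and its derivative has norm at most $1/\sigma_n$.

\section{Symmetric FastICA Framework}\label{sec:frame}

Choose a nonlinearity $\psi$, let $G(y)=\int_0^y\psi$, and define
\[
    F(w)=\E\,G(\langle w,s\rangle),\qquad \gamma(w)=\E\,\psi'(\langle w,s\rangle),\qquad m(w)=\gamma(w)w-\nabla F(w).
\]
The \emph{contrast} is $L(W)=\sum_kF(w_k)$. Let $M(W)$ be the matrix with rows $m(w_k)$. Symmetric FastICA is the iteration
\begin{equation}\label{eq:update}
    W^{(t+1)}=\pol\big(M(W^{(t)})\big).
\end{equation}
The usual formulation has $-M$ in place of $M$. Since $M$ is odd, this only multiplies $W^{(t)}$ by $(-1)^t$. Replacing expectations by averages over $z^{(1)},\dots,z^{(N)}$ defines $\wh F,\wh\gamma,\wh L$ and $\wh M$. We use the nonlinearity through the following properties.

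\begin{assump}\label{as:psi}
The function $\psi$ is odd and bounded, and $\psi'(y)=\int_0^\infty h(\omega)\cos(\omega y)\,d\omega$ for a bounded, continuously differentiable $h:(0,\infty)\to(0,\infty)$. There are $\beta,B>0$ such that
\[
    -\omega h'(\omega)/h(\omega)\geq2+\beta(\omega-B)\qquad\text{for all }\omega>0.
\]
\end{assump}

We call $B$ the \emph{bandwidth}. The assumption makes $h$ decay exponentially, so $\psi$ is real analytic and each of its derivatives is bounded. Both standard bounded nonlinearities have bandwidth $B=2$.
\begin{enumerate}
    \item \emph{Tanh}: for $\psi(y)=\tanh y$ we have $h(\omega)=\omega/\sinh(\pi\omega/2)$, and $-\omega h'/h=\frac{\pi\omega}{2}\coth\frac{\pi\omega}{2}-1\geq2+\frac\pi2(\omega-2)$.
    \item \emph{Gauss}: for $\psi(y)=ye^{-y^2/2}$ we have $h(\omega)=\sqrt{2/\pi}\,\omega^2e^{-\omega^2/2}$, and $-\omega h'/h=\omega^2-2\geq2+4(\omega-2)$.
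\end{enumerate}
If $\psi$ has bandwidth $B$ and $\alpha>0$, the rescaled nonlinearity $\psi(\alpha\,\cdot)$ has bandwidth $\alpha B$.

The polar factor is ambiguous at singular matrices, so an implementation needs a convention there. For the empirical algorithm we use the following one, with a threshold $\tau>0$. Given the current iterate $W$, write $\wh M(W)=\sum_k\sigma_ku_kv_k^\top$ and put
\begin{equation}\label{eq:branches}
    V_+(W)=\sum_ku_kv_k^\top,\qquad V_-(W)=V_+(W)-2u_nv_n^\top.
\end{equation}
If $\sigma_n\geq\tau$, the step is \emph{ordinary}, and the next iterate is the usual $V_+(W)$. Otherwise the step is \emph{exceptional}, and the next iterate is whichever of $V_\pm(W)$ is farther from $W$. We call this the \emph{sign rule}.

\section{Main Results}\label{sec:main}

Subsection \ref{sub:as} describes the class of sources and Subsection \ref{sub:g} gives the guarantees.

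\subsection{Assumptions}\label{sub:as}

For a symmetric source $s_l$ with unit variance and positive characteristic function $\varphi_l$, define the even function
\[
    \xi_l(u)=1+\frac{\varphi_l'(u)}{u\,\varphi_l(u)},\qquad \xi_l(0)=0.
\]
It vanishes identically exactly when $s_l$ is Gaussian, and measures non-Gaussianity at frequency $u$.

\begin{assump}\label{as:s}
The sources are independent and symmetric, with unit variance and positive characteristic functions. There is $\kappa>0$ such that, for every $l$ and every $u>0$,
\begin{equation}\label{eq:class}
    \xi_l(u)\geq\kappa\min\{u^2,1\},\qquad u\,\xi_l'(u)\geq\Big(\frac43-\frac uB\Big)_+\xi_l(u),
\end{equation}
where $B$ is the bandwidth of the nonlinearity.
\end{assump}

\begin{remark}
If $s_l$ has excess kurtosis $k\in(0,\infty)$, then $\xi_l(u)\sim ku^2/6$ near zero. The second inequality in \eqref{eq:class} asks that $\xi_l$ keep growing, possibly more slowly, over the frequencies that the nonlinearity sees. It involves neither the dimension nor any comparison between different sources.
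\end{remark}

\begin{example}\label{ex}
The following laws, scaled to unit variance, satisfy \eqref{eq:class} for some $\kappa>0$.
\begin{enumerate}
    \item With $B=2$, that is, for the standard tanh and Gauss nonlinearities: the Laplace, logistic and hyperbolic secant laws, Student's $t_\nu$ for every $\nu\geq5$, and independent linear combinations of these, with or without added Gaussian noise.
    \item With $B=1$: Student's $t_\nu$ for every $\nu\geq4$. For $\nu=4$ the kurtosis is infinite.
    \item With every sufficiently small $B$: any law of the form $\sqrt Vg$, where $g$ is standard normal and $V\geq0$ is independent of $g$, non-constant, and has $\E V^2<\infty$.
\end{enumerate}
\end{example}

\subsection{Guarantees}\label{sub:g}

We start with a description of one row of the update.

\begin{lemma}\label{lm:key}
Let Assumptions \ref{as:psi} and \ref{as:s} hold, and put $\ell(u)=\min\{2,\frac73-u\}$. For every unit vector $w$, with coordinates $w_l$, there are numbers $a_l(w)$ with the following properties.
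\begin{enumerate}
    \item The coordinates of $m(w)$ are $a_l(w)w_l$, and $c\kappa w_l^2\leq a_l(w)\leq C|w_l|^{4/3}$.
    \item $F(v)-F(w)\leq-\frac12\sum_la_l(w)(v_l^2-w_l^2)$ for every unit vector $v$.
    \item $\nabla^2F(w)\preceq\diag\big(\gamma(w)-\ell(|w_l|)\,a_l(w)\big)_{l\leq n}$.
\end{enumerate}
\end{lemma}

Part 2 gives descent, while Part 3 gives negative curvature. Our first theorem describes the whole landscape.

\begin{theorem}\label{thm:land}
Let Assumptions \ref{as:psi} and \ref{as:s} hold. For every $W\in\On$ there is $\Omega\in\so$ with $\|\Omega\|^2\leq2$ and
\begin{equation}\label{eq:saddle}
    \langle\Omega,\Hess L(W)\,\Omega\rangle\leq2\|\grad L(W)\|-c\,(\kappa/n)^6\min\{1,\dist(W,\cP)^4\}.
\end{equation}
In particular, the local minima of $L$ on $\On$ are exactly the separating matrices, they are all global minima, and every other stationary point is a strict saddle.
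\end{theorem}

\begin{remark}
Theorem \ref{thm:land} concerns the contrast alone. It therefore applies to any method that minimizes the log-cosh or Gauss contrast under an orthogonality constraint.
\end{remark}

We turn to the population iteration. No sign rule is used here, and at a singular matrix any polar factor may be taken.

\begin{theorem}\label{thm:pop}
Let Assumptions \ref{as:psi} and \ref{as:s} hold, and consider the iteration \eqref{eq:update}.
\begin{enumerate}
    \item From every initialization, $L(W^{(t+1)})\leq L(W^{(t)})-c\kappa n^{-2}\|W^{(t+1)}-W^{(t)}\|^4$. Every limit point is stationary, and the only periodic orbits are fixed points.
    \item Every separating matrix attracts a neighbourhood of itself, at least quadratically.
    \item Every nonempty compact set that attracts a neighbourhood of itself contains a separating matrix. In particular, there are no spurious attracting fixed points.
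\end{enumerate}
\end{theorem}

Part 2 is the known local result \citep{h99,oy06}, included for completeness. Finally, we consider the algorithm on a finite sample, which is reused at every step.

\begin{theorem}\label{thm:emp}
Let Assumptions \ref{as:psi} and \ref{as:s} hold. There is a constant $C_0$, depending only on $\psi,\beta,B$, with the following property. Let
\[
    \delta\in(0,1),\qquad D=\frac{2n}{\kappa\delta},\qquad 0<\tau\leq D^{-C_0},\qquad N\geq\tau^{-C_0}.
\]
With probability at least $1-\delta$ over the sample, the empirical iteration has a fixed point $\wh W$ with $\|\wh W\wh\Sigma^{-1/2}-I\|\leq\tau$, and the following statements hold.
\begin{enumerate}
    \item Suppose that the sources have densities and that $\psi$ is a possibly rescaled tanh or Gauss nonlinearity. From Haar-almost every initialization, FastICA with the sign rule converges to $\Pi\wh W$ for some $\Pi\in\cP$. At most $Cn^3/\kappa$ of its steps are exceptional.

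    \item Fix $0<r\leq\tau^{C_0}$ and $K=\lceil\tau^{-1}\log(1/r)\rceil$. Run FastICA with the sign rule, and before each block of $K$ steps replace $W$ by $e^XW$, with a fresh $X$ uniform in the ball of radius $r$ in $\so$. From every initialization, with probability at least $1-r$ over the perturbations, there is $\Pi\in\cP$ such that
    \[
        \|W^{(t)}-\Pi\wh W\|\leq2r\qquad\text{for all }t\geq\tau^{-C_0}\log^2(1/r).
    \]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\tau=D^{-C_0}$, the sample size and the number of steps are polynomial in $n$, $1/\kappa$ and $1/\delta$. This remains true for perturbations as small as $r=\tau^{C_0}e^{-n}$. We have not optimized the exponents.
\end{remark}

\begin{remark}\label{rem:plain}
Without the sign rule, the proof of Part 1 gives a dichotomy. From almost every initialization, either the iterates converge to some $\Pi\wh W$, or the matrix being orthogonalized has a singular value below $\tau$ infinitely often. We do not know whether the second alternative can occur on a set of positive measure.
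\end{remark}

\section{Conclusion}\label{sec:concl}

For a broad class of symmetric super-Gaussian sources, including some with power-law tails, the standard bounded contrasts have no spurious local minima on the orthogonal group, and symmetric FastICA has no spurious attractors. With a sign rule at nearly singular steps, the algorithm converges globally on a sample of polynomial size. Sub-Gaussian and skewed sources, sharp sample complexity, and the need for the sign rule remain open.

\appendix

\section{Introduction}

Appendix \ref{app:proofs} proves Lemma \ref{lm:key} and Theorems \ref{thm:land}--\ref{thm:emp}, in that order. Appendix \ref{app:ex} verifies Example \ref{ex}.

\section{Missing Proofs}\label{app:proofs}

\subsection{Properties of the sources}

Put $K_l=-\log\varphi_l$ and $\dot\xi_l(u)=u\xi_l'(u)$, with $\dot\xi_l(0)=0$. Then
\begin{equation}\label{eq:K}
    K_l'(u)=u(1-\xi_l(u)),\qquad K_l''(u)=1-\xi_l(u)-\dot\xi_l(u).
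\end{equation}

\begin{lemma}\label{lm:src}
Under Assumption \ref{as:s}, we have $0\leq\xi_l(u)\leq\min\{1,C|u|^{4/3}\}$, $\varphi_l(u)\geq e^{-u^2/2}$, $0\leq\dot\xi_l\varphi_l\leq2$, and $\E|s_l|^3\leq C$. Moreover, $\varphi_l$ is non-increasing on $[0,\infty)$, and $\kappa\leq1$.
\end{lemma}

\begin{proof}
By \eqref{eq:class}, $\xi_l$ is non-negative and non-decreasing on $[0,\infty)$. If it exceeded one, \eqref{eq:K} would give $K_l\to-\infty$, contradicting $\varphi_l\leq1$. So $\kappa\leq1$ and $0\leq K_l'(u)\leq u$ for $u\geq0$, which gives the claims on $\varphi_l$. By \eqref{eq:class}, $u^{-4/3}e^{u/B}\xi_l(u)$ is non-decreasing. Comparison with $u=B$ gives $\xi_l(u)\leq e(u/B)^{4/3}$ for $u\leq B$, and this bound is trivial for $u>B$. Next, $K_l''\varphi_l=(K_l')^2\varphi_l-\varphi_l''\geq-1$, so $\dot\xi_l\varphi_l\leq2$.

Finally, $u^2/2-C|u|^{10/3}\leq K_l(u)\leq u^2/2$. Since $\varphi_l\leq1-K_l+K_l^2/2$, we get $\varphi_l(u)-1+u^2/2\leq C|u|^{10/3}$ for $|u|\leq1$. Hence $\E|s_l|^3=\frac{12}{\pi}\int_0^\infty(\varphi_l(u)-1+u^2/2)u^{-4}\,du\leq C$.
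\end{proof}

\subsection{Proof of Lemma \ref{lm:key}}

By symmetry and independence, $\Phi_w(\omega)\coloneqq\E\cos(\omega\langle w,s\rangle)=\exp(-\sum_lK_l(w_l\omega))$. Let $d\mu=h(\omega)\Phi_w(\omega)\,d\omega$ on $(0,\infty)$. This is a positive measure of total mass $\gamma=\gamma(w)$. Define
\[
    a_l=a_l(w)=\int\xi_l(w_l\omega)\,d\mu,\qquad b_l=\int\dot\xi_l(w_l\omega)\,d\mu.
\]
Both are finite by Lemma \ref{lm:src}. Integrating the representation of $\psi'$ gives $\psi(y)=\int h(\omega)\omega^{-1}\sin(\omega y)\,d\omega$ and $G(y)=\int h(\omega)\omega^{-2}(1-\cos\omega y)\,d\omega$. Put $y=\langle w,s\rangle$ and $k_\omega=(K_l'(w_l\omega))_{l\leq n}$. Differentiating the characteristic function of $s$ gives
\[
    \E[s\sin\omega y]=\Phi_w(\omega)k_\omega,\qquad \E[ss^\top\cos\omega y]=\Phi_w(\omega)\big(\diag(K_l''(w_l\omega))-k_\omega k_\omega^\top\big).
\]
Fubini's theorem applies because $h$ is integrable and $s$ has second moments. With \eqref{eq:K}, it yields
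\begin{equation}\label{eq:der}
    \partial_lF(w)=(\gamma-a_l)w_l,\qquad \nabla^2F(w)\preceq\diag(\gamma-a_l-b_l).
\end{equation}

\emph{Part 1.} The formula for $m$ follows from \eqref{eq:der}. By \eqref{eq:class} and Lemma \ref{lm:src},
\[
    \kappa w_l^2\int_0^1\omega^2e^{-\omega^2/2}h(\omega)\,d\omega\leq a_l\leq C|w_l|^{4/3}\int_0^\infty\omega^{4/3}h(\omega)\,d\omega.
\]

\emph{Part 2.} The function $q\mapsto K_l(\sqrt q)$ has the non-increasing derivative $(1-\xi_l(\sqrt q))/2$, so it is concave. Together with $1-e^{-q}\leq q$, this gives
\[
    \Phi_w(\omega)-\Phi_v(\omega)\leq\Phi_w(\omega)\frac{\omega^2}{2}\sum_l\big(1-\xi_l(w_l\omega)\big)(v_l^2-w_l^2).
\]
Multiply by $h(\omega)\omega^{-2}$ and integrate, to get $F(v)-F(w)\leq\frac12\sum_l(\gamma-a_l)(v_l^2-w_l^2)$. The terms with $\gamma$ cancel because $\|v\|=\|w\|$.

\emph{Part 3.} By \eqref{eq:der}, it suffices to show $a_l+b_l\geq\ell(|w_l|)a_l$. This is clear if $b_l\geq a_l$, so suppose $b_l<a_l$. The function $\omega\,\xi_l(w_l\omega)h(\omega)\Phi_w(\omega)$ vanishes at zero and at infinity. Since $\Phi_w$ is non-increasing, Assumption \ref{as:psi} bounds its derivative from above by
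\[
    \Big[\xi_l(w_l\omega)+\dot\xi_l(w_l\omega)-\big(2+\beta(\omega-B)\big)\xi_l(w_l\omega)\Big]h(\omega)\Phi_w(\omega).
\]
Integration gives $\beta\int(\omega-B)\xi_l(w_l\omega)\,d\mu\leq b_l-a_l<0$. Thus $\int\omega\,\xi_l(w_l\omega)\,d\mu\leq Ba_l$, and \eqref{eq:class} implies
\[
    b_l\geq\int\Big(\frac43-\frac{|w_l|\omega}{B}\Big)\xi_l(w_l\omega)\,d\mu\geq\Big(\frac43-|w_l|\Big)a_l.
\]
This proves Part 3. \qed

\subsection{Proof of Theorem \ref{thm:land}}

If $W\in\cP$, take $\Omega=0$. Otherwise put $a_{kl}=a_l(w_k)$, so that $M=M(W)$ has entries $a_{kl}W_{kl}$. Let
\[
    \eta=\min\big\{\dist(W,\cP)^2/(2n),\ c_1(\kappa/n)^{3/2}\big\},
\]
where $c_1\leq1/2$ is a small constant.

\emph{Choice of an entry.} Suppose that every row had an entry with square greater than $1-\eta$. These entries would lie in distinct columns, and we would have $\dist(W,\cP)^2<2n\eta$, a contradiction. So some row lies entirely in $\mathcal I=\{(k,l):W_{kl}^2\leq1-\eta\}$. That row has an entry with square at least $1/n$.

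Choose $(i,j)\in\mathcal I$ maximizing $a_{ij}$, and write $a=a_{ij}$ and $p=W_{ij}^2$. Part 1 of Lemma \ref{lm:key} gives $c\kappa/n\leq a\leq Cp^{2/3}$. For $c_1$ small, therefore,
\begin{equation}\label{eq:pivot}
    a\geq c\kappa/n,\qquad p\geq c_1(\kappa/n)^{3/2}\geq\eta,\qquad 1-p\geq\eta.
\end{equation}
Every other entry of row $i$ or column $j$ has square at most $1-p$, so its position belongs to $\mathcal I$. Hence $a_{il}\leq a$ and $a_{kj}\leq a$ for all $k,l$.

\emph{The test direction.} Let $q=We_j-W_{ij}e_i$, $\Omega=e_iq^\top-qe_i^\top$ and $\Delta=\Omega W$. Then $q\perp e_i$, $\|q\|^2=1-p$, $\|\Omega\|^2\leq2$, and $-\Omega^2=(1-p)e_ie_i^\top+qq^\top$. Moreover,
\begin{equation}\label{eq:Delta}
    \Delta_{ij}=1-p,\qquad \Delta_{il}=-W_{ij}W_{il}\ \ (l\neq j),\qquad \Delta_{kj}=-W_{ij}W_{kj}\ \ (k\neq i).
\end{equation}
The left side of \eqref{eq:saddle} equals $Q=\sum_k\langle\Delta_k,\nabla^2F(w_k)\Delta_k\rangle+\langle\nabla L(W),\Omega^2W\rangle$, where $\Delta_k$ is row $k$ of $\Delta$. We have $\nabla L(W)=\diag(\gamma(w_k))W-M$ and $(\Omega^2)_{kk}=-\|\Delta_k\|^2$. When we apply Part 3 of Lemma \ref{lm:key}, the terms with $\gamma$ cancel. With $H=MW^\top$, we obtain
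\begin{equation}\label{eq:Q}
    Q\leq-\sum_{k,l}\ell(|W_{kl}|)a_{kl}\Delta_{kl}^2+(1-p)H_{ii}+q^\top Hq.
\end{equation}
Now $H_{ii}=\sum_la_{il}W_{il}^2$, $(We_j)^\top H(We_j)=\sum_ka_{kj}W_{kj}^2$ and $e_i^\top H(We_j)=aW_{ij}$. Since $\skw(H)=-\grad L(W)$, the number $(We_j)^\top He_i$ differs from $aW_{ij}$ by at most $\epsilon\coloneqq2\|\grad L(W)\|$. Expanding $q^\top Hq$ gives
\[
    (1-p)H_{ii}+q^\top Hq\leq S+\epsilon,\qquad S\coloneqq\sum_{l\neq j}a_{il}W_{il}^2+\sum_{k\neq i}a_{kj}W_{kj}^2.
\]
By the choice of $(i,j)$, we have $0\leq S\leq2(1-p)a$. In the sum in \eqref{eq:Q}, keep only the entries \eqref{eq:Delta}, and use $\ell\geq4/3$ on $[0,1]$. This gives
\[
    Q\leq-\ell(\sqrt p)(1-p)^2a+\big(1-\tfrac43p\big)S+\epsilon\leq-(1-p)\,a\,\chi(p)+\epsilon,
\]
where $\chi(p)=(1-p)\ell(\sqrt p)-2(1-\frac43p)_+$.

\emph{The scalar inequality.} We claim that $\chi(p)\geq p(1-p)/8$. For $p\leq1/9$ we have $\chi(p)=2p/3$. For $p\geq3/4$ we have $\chi(p)\geq\frac43(1-p)$. In between, put $u=\sqrt p$ and use $u^3\geq\frac34u-\frac14$, to get
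\[
    \chi(p)=u^3+\frac{u^2}{3}-u+\frac13\geq\frac{u^2}{3}-\frac u4+\frac1{12}\geq\frac7{192}>\frac1{32}.
\]
The claim follows, and so $Q\leq\epsilon-ap(1-p)^2/8$. By \eqref{eq:pivot}, $ap(1-p)^2\geq c(\kappa/n)^{5/2}\eta^2$, which proves \eqref{eq:saddle}.

Thus every stationary point outside $\cP$ is a strict saddle. The minimum of $L$ over the compact set $\On$ is therefore attained in $\cP$. Since $L$ is constant on $\cP$, every separating matrix is a global minimum. \qed

\subsection{Proof of Theorem \ref{thm:pop}}\label{app:pop}

For unit vectors $v,w$, Parts 1 and 2 of Lemma \ref{lm:key} give
\[
    F(v)\leq F(w)-\langle m(w),v-w\rangle-c\kappa\sum_lw_l^2(v_l-w_l)^2.
\]
By the Cauchy--Schwarz inequality, the last sum is at least $\langle w,v-w\rangle^2/n=\|v-w\|^4/(4n)$. Sum over rows and apply Cauchy--Schwarz again. For all $V,W\in\On$, we get
\begin{equation}\label{eq:descent}
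    L(V)\leq L(W)-\langle M(W),V-W\rangle-c\kappa n^{-2}\|V-W\|^4.
\end{equation}
With \eqref{eq:polar}, this proves the inequality in Part 1. It rules out periodic orbits other than fixed points, and shows that $\|W^{(t+1)}-W^{(t)}\|\to0$. If $V=\pol(M(W))$, then $M(W)V^\top$ is symmetric. Also $\|m(w)\|\leq\sup|\psi'|+\sup|\psi|$ for unit $w$. Hence
\begin{equation}\label{eq:gradstep}
    \|\grad L(W)\|=\|\skw(M(W)(W-V)^\top)\|\leq C\sqrt n\,\|V-W\|,
\end{equation}
so limit points are stationary.

For Part 2, let $w=\pm e_j$ and $v\perp e_j$. Independence gives $\nabla^2F(w)v=\gamma(w)v$ and $\langle\nabla\gamma(w),v\rangle=0$. Thus the derivative of $M$ along $\On$ vanishes at each $\Pi\in\cP$. By Lemma \ref{lm:key}, $M(\Pi)\Pi^\top$ is diagonal with entries at least $c\kappa$, so $\pol(M(\Pi))=\Pi$. The sources have third moments, so $M$ is twice continuously differentiable. Part 2 follows from Taylor's formula.

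For Part 3, let $W_*$ minimize $L$ over the compact set. If the orbit of $W$ approaches the set, Part 1 gives $L(W)\geq L(W_*)$. So $W_*$ is a local minimum of $L$ on $\On$, and it is separating by Theorem \ref{thm:land}. \qed

\subsection{Proof of Theorem \ref{thm:emp}}

We use five lemmas. The constant $C_0$ is chosen last, large in terms of all other constants. In particular, $\tau$ is smaller than every quantity $D^{-C}$ below.

\begin{lemma}\label{lm:conc}
With probability at least $1-\delta$, the following hold. On the unit ball, $\wh\gamma,\nabla\wh\gamma,\nabla\wh F,\nabla^2\wh F$ differ from their population versions by at most $\tau^2$ in norm. Also $\|\wh\Sigma^{-1/2}-I\|\leq\tau^2$. On $\On$, the derivatives of $\wh L$ up to order three, and of $\wh M$ up to order two, are bounded by $D^C$.
\end{lemma}

\begin{proof}
By Lemma \ref{lm:src} and Markov's inequality, with probability at least $1-\delta/2$ both the mean and the sample mean of $(1+\|s\|)^3$ are at most $D^C$. Each coordinate of $\gamma,\nabla\gamma,\nabla F,\nabla^2F$, and each first or second moment of $s$, has the form $\E f(w,s)$, where for $\|w\|\leq1$
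\[
    |f|+\|\nabla_sf\|\leq C(1+\|s\|)^2,\qquad \|\nabla_wf\|\leq C(1+\|s\|)^3.
\]
Put $T=N^{1/6}$. Multiplying $f$ by the indicator of $\{\|s\|\leq T\}$ changes its mean and sample mean by at most $D^C/T$. So does moving $w$ to the nearest point of a $1/T$-net, which can be taken of size $(3T)^n$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all truncated deviations on the net are at most $CT^2\sqrt{(n\log(3T)+\log(n/\delta))/N}$. All deviations are therefore at most $D^CN^{-1/7}$.

In particular, $\|\bar s\|+\|\wh\Sigma^{-1/2}-I\|\leq D^CN^{-1/7}$, so $\|z^{(p)}-s^{(p)}\|\leq D^CN^{-1/7}(1+\|s^{(p)}\|)$. By the bound on $\nabla_sf$, replacing $s^{(p)}$ by $z^{(p)}$ adds an error of at most $D^CN^{-1/7}$. The total is at most $\tau^2$. The derivative bounds follow from the bound on the third sample moment.
\end{proof}

From now on we work on the event of Lemma \ref{lm:conc}. Since the data are whitened, we have $|\wh L|\leq Cn$ and $\|\nabla\wh L\|+\|\wh M\|\leq C\sqrt n$ on $\On$, and \eqref{eq:gradstep} holds for $\wh L$ and $\wh M$.

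\begin{lemma}\label{lm:dec}
An ordinary step from $W$ to $V$ decreases $\wh L$ by at least $\frac\tau4\|V-W\|^2$. An exceptional step decreases $\wh L$ by at least $c\kappa/n^2$.
\end{lemma}

\begin{proof}
For unit vectors $v,w$,
\[
    F(v)-F(w)+\langle m(w),v-w\rangle=\big[F(v)-F(w)-\langle\nabla F(w),v-w\rangle\big]-\tfrac12\gamma(w)\|v-w\|^2.
\]
By Lemma \ref{lm:conc}, the empirical version of this expression differs from it by at most $\tau^2\|v-w\|^2$. So \eqref{eq:descent} gives
\[
    \wh L(W)-\wh L(V)\geq\langle\wh M(W),V-W\rangle+c\kappa n^{-2}\|V-W\|^4-\tau^2\|V-W\|^2.
\]
For an ordinary step, apply \eqref{eq:polar}. For an exceptional step, $\|V_+-V_-\|=2$ implies $\|V-W\|\geq1$, while \eqref{eq:polar} and \eqref{eq:branches} give $\langle\wh M(W),V-W\rangle\geq-2\tau$. The quartic term dominates, since $\tau$ is much smaller than $\kappa/n^2$.
\end{proof}

\begin{lemma}\label{lm:local}
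There is $\rho=D^{-C}$ with the following property. On the geodesic ball of radius $4\rho$ around each $\Pi\in\cP$, every step is ordinary, and $V_+$ is a $\frac12$-contraction of the ball into itself. Its fixed point is $\Pi\wh W$, for a single $\wh W$ with $\|\wh W\wh\Sigma^{-1/2}-I\|\leq\tau$.
\end{lemma}

\begin{proof}
We showed in Appendix \ref{app:pop} that $M(\Pi)$ has polar factor $\Pi$ and singular values at least $c\kappa$, and that the derivative of $M$ along $\On$ vanishes at $\Pi$. By Lemma \ref{lm:conc}, we can choose $\rho=D^{-C}$ so that, on the ball, the singular values of $\wh M$ are at least $c\kappa/2$ and its derivative along $\On$ has norm at most $c\kappa/4$. Then $V_+$ is $\frac12$-Lipschitz on this geodesically convex ball. It moves $\Pi$ by at most $C\sqrt n\,\tau^2/\kappa\leq\tau/4$. So it maps the ball into itself and has a unique fixed point, within $\tau/2$ of $\Pi$. Since $\wh M(\Pi W)=\Pi\wh M(W)$, these fixed points have the form $\Pi\wh W$. The last bound follows from Lemma \ref{lm:conc}.
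\end{proof}

For $W\in\On$ and $R>0$, put $U(W)=\{e^XW:X\in\so,\ \|X\|<R\}$. Let $\mathcal B_K(W)$ be the set of $X\in\so$ with $\|X\|<R$ for which the first $K$ steps from $e^XW$ are ordinary and stay in $U(W)$.

\begin{lemma}\label{lm:escape}
There is $R=\tau^{C_1}$ such that, if $\dist(W,\cP)\geq\rho$ and $K\geq1$, then every line parallel to a certain direction meets $\mathcal B_K(W)$ in a set of diameter at most $e^{-10\tau K}$. In particular, $\bigcap_K\mathcal B_K(W)$ has measure zero.
\end{lemma}

\begin{proof}
We may assume that $\mathcal B_K(W)$ is nonempty. Write $O_\tau(R)$ for a quantity of norm at most $\tau^{-C}R$, with $C$ independent of $C_0$ and $C_1$. Some point of $U(W)$ takes an ordinary step into $U(W)$. By Lemma \ref{lm:conc}, for $C_1$ large, the singular values of $\wh M$ are then at least $\tau/2$ on all of $U(W)$. Moreover,
\[
    V_+(e^XW)=e^{f(X)}W\qquad\text{for }\|X\|<R,
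\]
with a smooth map $f=O_\tau(R)$. In particular, $\grad\wh L(W)=O_\tau(R)$ and $\wh M(W)W^\top=\Lambda+O_\tau(R)$, where $\Lambda=(\wh M(W)\wh M(W)^\top)^{1/2}$.

Define the operators $\mathcal A\Omega=(\Lambda\Omega+\Omega\Lambda)/2$ and $\mathcal H=\Hess\wh L(W)$ on $\so$. The first is self-adjoint, with spectrum in $[\tau/2,C\sqrt n]$. Put
\[
    \Gamma(X,X')=\skw\big(\wh M(e^XW)W^\top e^{-X'}\big).
\]
Then $\Gamma(X,f(X))=0$ and $\Gamma(X,X)=-\grad\wh L(e^XW)$. The derivative of $X\mapsto\grad\wh L(e^XW)$ at zero differs from $\mathcal H$ by a commutator term, of operator norm at most $\|\grad\wh L(W)\|$. The second derivatives of $\Gamma$ are bounded by $D^C$. Hence, at $(X,f(X))$,
\[
    \partial_{X'}\Gamma=-\mathcal A+O_\tau(R),\qquad \partial_X\Gamma+\partial_{X'}\Gamma=-\mathcal H+O_\tau(R).
\]
So the derivative of $f$ is $J+O_\tau(R)$, where $J=I-\mathcal A^{-1}\mathcal H$. Work in the norm $|X|=\langle X,\mathcal AX\rangle^{1/2}$, for which $J$ is self-adjoint. For $C_1$ large, and $X,X'$ in the ball,
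\begin{equation}\label{eq:lin}
    |f(X)-f(X')-J(X-X')|\leq10\tau|X-X'|.
\end{equation}

By Theorem \ref{thm:land} and Lemma \ref{lm:conc}, $\mathcal H$ has an eigenvalue at most $-D^{-C}$. The Rayleigh quotient then shows that $J$ has an eigenvalue at least $1+D^{-C}$. There are fewer than $n^2$ eigenvalues. So there is $\theta\geq1$ such that no eigenvalue has modulus in $(\theta,\theta+40\tau)$, while at least one has modulus at least $\theta+40\tau$. Let $E_+$ and $E_-$ be the spans of the eigenvectors with moduli above and below this gap.

Suppose that $Z=X-X'$ has components with $|Z_-|\leq|Z_+|$. By \eqref{eq:lin}, $Z'=f(X)-f(X')$ satisfies
\[
    |Z'_-|\leq(\theta+20\tau)|Z_+|\leq|Z'_+|.
\]
If $X,X'\in\mathcal B_K(W)$ and $X-X'\in E_+$, we can apply this $K$ times. Returning to the Frobenius norm, we get
\[
    \|X-X'\|\leq(2C\sqrt n/\tau)^{1/2}\cdot2R\,(1+20\tau)^{-K}\leq e^{-10\tau K}.
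\]
Any direction in $E_+$ therefore works. The last claim follows from Fubini's theorem, by letting $K\to\infty$.
\end{proof}

\begin{lemma}\label{lm:null}
Under the hypotheses of Part 1 of Theorem \ref{thm:emp}, the following holds almost surely over the sample. The matrix $\wh M(W)$ is invertible for almost every $W$, and the preimage of a null set under $V_+$ or $V_-$ is null.
\end{lemma}

\begin{proof}
Let $Y\in\R^{n\times N}$ have columns $Wz^{(p)}$. It lies on $\mathcal S=\{Y:Y\mathbf1=0,\ YY^\top=NI\}$, which is a connected analytic manifold since $N\geq n+2$. Define $H=\wh M(W)W^\top$ and $\mathcal D\Omega=\frac{d}{d\theta}\wh M(e^{\theta\Omega}W)W^\top|_{\theta=0}$. Writing $\wh\E$ for the average over the columns $y$ of $Y$, we have
\begin{align*}
    H_{kl}&=\wh\E[\psi'(y_k)I_{kl}-\psi(y_k)y_l],\\
    (\mathcal D\Omega)_{kl}&=\sum_j\Omega_{kj}\,\wh\E\big[\psi'(y_k)(I_{jl}-y_jy_l)+\psi''(y_k)y_jI_{kl}\big].
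\end{align*}
Both are analytic functions of $Y$ alone. When $H$ has distinct positive singular values $\sigma_k$, define, for $\varsigma\in\{\pm1\}^n$,
\[
    Q_\varsigma=\sum_k\frac{\varsigma_k}{\sigma_k}\Big(\prod_{l\neq k}\frac{HH^\top-\sigma_l^2I}{\sigma_k^2-\sigma_l^2}\Big)H.
\]
This is the polar factor of $H$, with its $k$th singular pair multiplied by $\varsigma_k$. Call $Y$ \emph{regular} if, in addition, all maps $\Omega\mapsto\skw((\mathcal D\Omega)Q_\varsigma^\top)$ are invertible on $\so$.

If $Y$ is regular, then $V_\pm$ are analytic near $W$, and each $V_\pm(W)$ equals some $Q_\varsigma W$. Differentiate the identity $\skw(\wh M\,V_\pm^\top)=0$. If the derivative of $V_\pm$ vanishes in direction $\Omega W$, we get $\skw((\mathcal D\Omega)Q_\varsigma^\top)=0$, so $\Omega=0$. Thus $V_\pm$ are local diffeomorphisms at $W$. It remains to show that, almost surely, almost every $W$ gives a regular $Y$.

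Take the product over $\varsigma$ of the determinants of the maps above, and multiply it by a high power of $\prod_k\sigma_k^2\prod_{k<l}(\sigma_k^2-\sigma_l^2)^2$. The result is a polynomial in $H$, $\mathcal D$ and $\sigma$, invariant under permutations and sign changes of the $\sigma_k$. It can be written using the elementary symmetric functions of the $\sigma_k^2$, so it is a polynomial in $H$ and $\mathcal D$ alone. Hence the irregular $Y$ form the zero set of an analytic function on $\mathcal S$. This set is null as soon as one regular $Y$ exists.

To construct one, put $b=\sqrt{N/2}$. Take the $4n$ columns $\pm b\cos(\theta_k)e_k$ and $\pm b\sin(\theta_k)e_k$, and let the others be zero. Then $H=\diag(f_1(\theta_k))$ and $(\mathcal D\Omega)_{kl}=f_2(\theta_k)\Omega_{kl}$ for $k\neq l$. Here
\[
    f_i(\theta)=\mathrm{const}+\tfrac2N\big(\phi_i(b\cos\theta)+\phi_i(b\sin\theta)\big),\qquad \phi_1(y)=\psi'(y)-y\psi(y),\quad \phi_2=\psi'.
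\]
For tanh, $\phi_1(y)=-y+O(1)$ as $y\to\infty$. In the other three cases, $\phi_i(0)>0$ and $\phi_i(y)\to0$. So $f_i(0)\neq f_i(\pi/4)$ for large $N$, and both $f_i$ are non-constant analytic functions. For generic angles, the $|f_1(\theta_k)|$ are positive and distinct, and the $|f_2(\theta_k)|$ are distinct. Each $Q_\varsigma$ is then a diagonal sign matrix, and the corresponding map multiplies $\Omega_{kl}$ by $(\pm f_2(\theta_k)\pm f_2(\theta_l))/2\neq0$. This $Y$ is regular.

Finally, let $W$ be Haar distributed. For Gaussian data, $Y$ would be uniform on $\mathcal S$. Our data have a density, so the law of $Y$ is absolutely continuous with respect to the uniform measure. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:emp}]
Lemma \ref{lm:local} provides $\wh W$.

\emph{Part 1.} Since $|\wh L|\leq Cn$, Lemma \ref{lm:dec} allows at most $Cn^3/\kappa$ exceptional steps. We use the following result of \citet[Theorem 3.2]{ama}. Let $\phi$ be analytic on a Euclidean space, and let $x_t$ be a bounded sequence. Suppose that for some $c'>0$ and all large $t$ we have $\phi(x_t)-\phi(x_{t+1})\geq c'\|\nabla\phi(x_t)\|\,\|x_{t+1}-x_t\|$, and that $\phi(x_{t+1})=\phi(x_t)$ implies $x_{t+1}=x_t$. Then $x_t$ converges.

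Apply this to $\phi(W)=\wh L(\frac32W-\frac12WW^\top W)$. On $\On$ we have $\phi=\wh L$ and $\|\nabla\phi\|=\|\grad\wh L\|$. After the last exceptional step, the hypotheses follow from Lemma \ref{lm:dec} and the empirical version of \eqref{eq:gradstep}. So the iterates converge from every initialization.

If the limit is at distance less than $\rho$ from $\cP$, it equals some $\Pi\wh W$, by Lemma \ref{lm:local}. The other possible limits lie in the compact set $\{\dist(\cdot,\cP)\geq\rho\}$. Cover this set by finitely many $U(W)$ centered in it. An orbit with such a limit eventually stays in one of them and takes only ordinary steps. By Lemma \ref{lm:escape}, it then enters a fixed null set. By Lemma \ref{lm:null}, the initializations whose orbits ever enter that set are null. This proves Part 1. The argument applies equally to any orbit of $V_+$ whose steps are eventually ordinary, which proves Remark \ref{rem:plain}.

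\emph{Part 2.} Consider a block that begins, before the perturbation, at $W$ with $\dist(W,\cP)\geq\rho$. In dimension $d\leq n^2$, the ratio of the $(d-1)$-volume of a central section of a ball of radius $r$ to the volume of the ball is at most $n/r$. Lemma \ref{lm:escape} therefore gives
\[
    \mathbb P\big(X\in\mathcal B_K(W)\big)\leq e^{-10\tau K}n/r\leq r^8.
\]
Suppose $X\notin\mathcal B_K(W)$. Then either the block contains an exceptional step, or all its steps are ordinary and some iterate leaves $U(W)$. In the second case, the steps have total length at least $R/4$. In both cases, Lemma \ref{lm:dec} and the Cauchy--Schwarz inequality show that the $K$ steps decrease $\wh L$ by at least
\[
    \lambda=\frac{\tau R^2}{64K}\geq\sqrt r,
\]
where the inequality uses $r\leq\tau^{C_0}$. The perturbation increases $\wh L$ by at most $C\sqrt n\,r\leq\lambda/2$.

Since $|\wh L|\leq Cn$, there cannot be $T=\lceil C'n/\lambda\rceil\leq1/r$ such blocks in a row, for a suitable constant $C'$. By a union bound, with probability at least $1-r$, one of the first $T$ blocks begins within distance $\rho$ of some $\Pi\in\cP$. Lemma \ref{lm:local} applies from then on. That block and every later one ends within geodesic distance $r$ of $\Pi\wh W$, so all later iterates are within $2r$ of it. The number of steps used is at most $TK\leq\tau^{-C_0}\log^2(1/r)$.
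\end{proof}

\section{Verification of Example \ref{ex}}\label{app:ex}

We drop the index $l$ and put $g=\dot\xi/\xi$. As before, a dot denotes $u\,\frac{d}{du}$.

\emph{Scale mixtures.} All laws in the example are scale mixtures of Gaussians, with a non-constant variance $V$ of mean one. Let $\E_u$ and $\Var_u$ refer to the law of $V$ reweighted by $e^{-Vu^2/2}$. Then
\[
    \varphi(u)=\E e^{-Vu^2/2}>0,\qquad \xi(u)=1-\E_uV,\qquad \xi'(u)=u\Var_uV>0\quad(u>0).
\]
The function $\Var_uV$ is positive and continuous on $(0,1]$, and tends to $\Var V\in(0,\infty]$ at zero. This gives the first inequality in \eqref{eq:class}, for some $\kappa>0$. It remains to check that $g(u)\geq4/3-u/B$.

If $\E V^2<\infty$, then $g(u)\to2$ as $u\to0$. So $g\geq4/3$ on some interval $(0,u_0]$, and every $B\leq3u_0/4$ works. This proves item 3.

\emph{Laplace laws and sums.} For the Laplace law, $\xi(u)=u^2/(2+u^2)$ and $g(u)=4/(2+u^2)$. The inequality $g(u)\geq4/3-u/2$ holds because
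\[
    (8-3u)(2+u^2)=16-u(3u^2-8u+6)\leq24.
\]
For an independent sum $\sum_j\sqrt{\theta_j}\,s_j$ with $\sum_j\theta_j=1$, we have $\xi(u)=\sum_j\theta_j\xi_j(\sqrt{\theta_j}\,u)$. Since $\theta_j\leq1$, the second inequality in \eqref{eq:class} passes from the summands to the sum. A Gaussian summand contributes zero. By the product formulas for $\sinh$ and $\cosh$, the logistic and hyperbolic secant laws are infinite sums of independent Laplace variables. For such sums, the series for $\xi$ and $\dot\xi$ converge uniformly, so the same argument applies.

\emph{Student laws.} For the unit-variance $t_\nu$ law, $\varphi(u)$ is proportional to $z^{\nu/2}\mathsf K_{\nu/2}(z)$, where $z=\sqrt{\nu-2}\,u$ and $\mathsf K$ is the modified Bessel function of the second kind. Bessel's equation gives $u\varphi''-(\nu-1)\varphi'-(\nu-2)u\varphi=0$. In terms of $\xi$, this reads
\[
    g=\nu-2-P,\qquad P\coloneqq u^2(1-\xi)^2/\xi>0.
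\]
Differentiating $\log P$, and using $(1+\xi)^2/(1-\xi)^2=1+4u^2/P$, we obtain
\begin{equation}\label{eq:ric}
    \dot g=-P\Big(2-g\sqrt{1+4u^2/P}\Big).
\end{equation}
Suppose $g(u_0)<4/3-u_0/B$ for some $u_0$. Since $g>0$, there is a first $u\in(u_0,4B/3)$ at which equality holds. Put $v=u/B$. At this point $g=4/3-v$, $P=\nu-10/3+v$ and $\dot g\geq-v$. By \eqref{eq:ric},
\begin{equation}\label{eq:contact}
    2-v/P\leq\sqrt{g^2+4B^2g^2v^2/P}.
\end{equation}

Let $\nu\geq5$ and $B=2$. Then $P\geq5/3$ and $gv\leq4/9$, so \eqref{eq:contact} implies $(2-\frac35v)^2\leq g^2+\frac{64}{15}gv$. Equivalently,
\[
    \tfrac{272}{75}v^2-\tfrac{244}{45}v+\tfrac{20}{9}\leq0.
\]
This is impossible, since the discriminant is negative.

Let $\nu\geq4$ and $B=1$. Then $P\geq2/3+v\geq2gv$, so the right side of \eqref{eq:contact} is at most $\sqrt{g^2+2gv}<g+v=4/3$. The left side is at least $4/3$, because $v/P\leq2/3$. This is again a contradiction, which completes the proof of items 1 and 2. \qed

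\end{document}
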